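# Sharp Additive Error of Finite Population Regression Adjustment for Fixed and Reactive Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-asymptotic guarantees for regression adjustment bound the mean squared error of an average treatment effect estimate by a multiple of the best ridge fit error, plus an additive term. For $n$ units, $d$ covariates, fair-coin assignment and effects bounded by one, Ghadiri et al. obtain the additive term $32d/n^2$. We determine how small this term can be when the covariates are well conditioned, $n/d\to\infty$, the bound on the effects is known, and the multiple may be any constant.

For a fixed population and fair coins, the answer is $d/(\pi^2n^2)$. If later outcomes may react to earlier assignments, as they can in an online experiment, the answer is $d\log(n/d)/(\pi^2n^2)$, and no design improves on fair coins. The second lower bound follows from a finite-sample inequality that holds for every covariate matrix, design and estimator. Unbiased estimators approach both constants. We also construct a reactive population on which cross-fitted and leave-one-out adjustment have $\Omega(d)$ times the mean squared error of no adjustment.

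## 1 Introduction

Covariates can improve a randomized experiment at two stages. The experimenter can balance them when assigning treatment, as in the Gram–Schmidt walk (GSW) design [10], or adjust for them afterwards by regression [17]. Ghadiri, Arbour, Mai, Musco and Rao [8] showed that, in a finite population, adjustment under fair coins nearly recovers the GSW guarantee for the average treatment effect (ATE). The main difference is an additive term proportional to the number of covariates. They also noted that fair coins, unlike GSW, can be used when units arrive one at a time, and they proposed online assignment as a direction for further work.

Two questions follow. How far can the additive term be reduced? And does the guarantee survive when an online population responds to the experiment? Such responses are familiar: a recruiter may select patients after seeing earlier assignments [5], and earlier treatments may carry over to later outcomes [6]. We answer both questions with matching upper and lower bounds.

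### 1.1 Problem Statement: Fixed and Reactive Populations

Units $1,\dots,n$ arrive in order. Their covariates $x_i$ are the rows of a fixed, known matrix $X\in\mathbb R^{n\times d}$, and $\zeta:=\max_i\|x_i\|>0$. Unit $i$ has potential outcomes $y_i^{(1)},y_i^{(0)}$ and receives an assignment $z_i=+1$ (treatment) or $z_i=-1$ (control). Put
$$\mu:=y^{(1)}+y^{(0)},\qquad t:=y^{(1)}-y^{(0)},\qquad \tau:=\frac1n\sum_i t_i .$$
Twice the observed outcome of unit $i$ is $u_i:=\mu_i+z_it_i$.

A population is *fixed* if its potential outcomes are constants, as in [8]. It is *reactive* if the potential outcomes of unit $i$ are arbitrary functions of $z_1,\dots,z_{i-1}$. In that case $\tau$ is the average direct effect on the units as they arrived, and *unbiased* means $\mathbb E[\hat\tau-\tau]=0$.

A *design* draws $z_i$ with conditional mean $\rho_i$, which may be any function of the earlier assignments and observed outcomes. *Fair coins* have $\rho_i=0$. Designs that draw all of $z$ in advance are included by conditioning. An *estimator* is any randomized function of the transcript $(z,u)$. Sharing a seed with the design adds nothing, because the law of the seed given the transcript does not depend on the population.

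The best ridge fit error of a vector $v$ is $\mathcal L_\lambda(v):=\min_b\big(\|Xb-v\|^2+\lambda\|b\|^2\big)$.

**Definition 1** (Guarantee). *Let $a\ge1$ and $\lambda,\Delta\ge0$. A design and estimator have the guarantee $(a,\lambda,\Delta)$ on a class of populations if*
$$n^2\,\mathbb E\big[(\hat\tau-\tau)^2\big]\le a\,\mathbb E\big[\mathcal L_\lambda(\mu)\big]+\Delta$$
*for every population in the class that always satisfies $\|t\|_\infty\le1$.*

The benchmark is thus the best fit to the realized outcomes. By scaling, a known bound $\|t\|_\infty\le B$ multiplies $\Delta$ by $B^2$. Three guarantees are known for fixed populations.

- Cross-fitting gives $\big(8(1+\epsilon),\,100\zeta^2\log(n/\delta),\,32d\big)$, conditionally on an event of probability at least $1-\delta$ [8, Theorem 2].
- The leave-one-out estimator of Abadie et al. [1] gives $(4,\zeta^2,8d)$ unconditionally, also under fair coins.
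- The GSW design gives $(2,\zeta^2,0)$ [10].

### 1.2 Our Contributions

#### 1.2.1 Fixed Populations

Our first result identifies the best additive constant in the model of [8].

**Theorem 2** (Fixed Populations). *Consider fair coins and fixed populations.*

*(a) If $X^\top X\succeq\sigma I$ and $\sigma,\lambda>0$, then every guarantee $(a,\lambda,\Delta)$ satisfies*
$$\Delta\ge\frac d{\pi^2}\Big(1-2\sqrt{a\lambda/\sigma}\Big).$$

*(b) For every $\epsilon>0$ there is a constant $a_\epsilon$ such that, for every $X$ and $\lambda\ge\zeta^2$, some unbiased estimator has the guarantee $\big(a_\epsilon,\lambda,(1+\epsilon)d/\pi^2\big)$.*

So the constants $32$ and $8$ can be lowered to nearly $1/\pi^2$, at the price of a larger multiplicative constant, and no further. In particular, no analysis of a fair-coin experiment matches the GSW guarantee for every $X$.

The estimator in (b) is nonlinear. Nonlinear scores have been used for treatment effects under shift models by Athey et al. [2]. Sudijono et al. [21] give sharp minimax results for bounded outcomes, and Kelley and Wager [13] compare standard adjusted estimators at higher order under i.i.d. sampling. Theorem 2 instead concerns all estimators and the best-fit benchmark.

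#### 1.2.2 Reactive Populations

For $\lambda>0$ define
$$A_i:=\lambda I+\sum_{j\le i}x_jx_j^\top,\qquad h_i:=x_i^\top A_i^{-1}x_i,\qquad R_\lambda:=\sum_ih_i,\qquad \Gamma_\lambda:=\log\det\Big(I+\frac{X^\top X}\lambda\Big).$$
The $h_i$ are online ridge leverage scores [7]. As recalled in Section 3, $R_\lambda\le\Gamma_\lambda\le(1+\zeta^2/\lambda)R_\lambda$. Our main result is the following.

**Theorem 3** (Reactive Populations – Lower Bound). *Fix any $X$. Suppose some design and estimator have the guarantee $(a,\lambda,\Delta)$ on reactive populations. Then for every $\gamma>0$ with $\gamma\ge\lambda$,*
$$\sqrt a+\sqrt{\pi^2\Delta+a\lambda d/\gamma}\ \ge\ \sqrt{R_\gamma}.$$

The design may balance covariates or adapt to outcomes. The estimator may be biased and may use all the data in hindsight. Even so, fair coins with a sequential adjustment match the bound.

**Theorem 4** (Reactive Populations – Upper Bound). *Consider fair coins and reactive populations. For every $X$, $\lambda\ge\zeta^2$ and $\epsilon>0$, there are unbiased estimators with the following guarantees.*

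*(a) $\big((1+\nu)(1+\epsilon),\ \lambda,\ (1+\nu)(1+1/\epsilon)R_\lambda\big)$, where $\nu=\zeta^2/\lambda$.*

*(b) $\big(a_\epsilon,\ \lambda,\ (1+\epsilon)\Gamma_\lambda/\pi^2\big)$, where $a_\epsilon$ depends only on $\epsilon$.*

For well-conditioned covariates, these bounds determine the additive term asymptotically.

**Corollary 5** (Optimal Additive Term). *Let $n/d\to\infty$. Assume $X^\top X\succeq c\,\zeta^2(n/d)I$ for a constant $c>0$, and $\zeta^2\le\lambda\le\zeta^2(n/d)^{o(1)}$. Define $\Delta^*$ by the table below. Every guarantee with constant $a$ has $\Delta\ge(1-o(1))\Delta^*$. For every $\epsilon>0$, some constant $a$ allows $\Delta\le(1+\epsilon+o(1))\Delta^*$.*

| $\Delta^*$ | Fixed populations | Reactive populations |
|---|---|---|
| Fair coins | $d/\pi^2$ | $d\log(n/d)/\pi^2$ |
| Best design | $0$, by [10] | $d\log(n/d)/\pi^2$ |

Theorem 3 also rules out the ridge-free guarantee $(1,0,d^2+2d)$, which holds for fixed populations [8, Theorem 16]. Take $d=1$, $x_i=2^{i-n}$ and $\lambda=0$. As $\gamma\to0$, each online leverage score tends to a limit of at least $3/4$. Hence $\sqrt a+\pi\sqrt\Delta\ge\sqrt{3n}/2$ on reactive populations.

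The closest earlier results are of three kinds.

- Logarithmic regret is classical in online regression [3, 22]. Lower bounds there concern predictions made before the response is seen, whereas an ATE estimator sees the whole transcript.
- Lee and Ma [16] bound the error of sequentially adjusted estimators by an online regret, and Theorem 4(a) follows their approach. Their lower bound addresses large-sample optimality under a fixed outcome model. Theorem 3 shows that, on reactive populations, the regret term itself is necessary.
- Khamaru et al. [14] and Lattimore [15] prove logarithmic lower bounds for regression with adaptively chosen covariates. Our covariates are fixed, and the regression itself suffers no logarithmic loss (Section 2.1).

#### 1.2.3 Failure of Existing Estimators

For the estimators of [8] and [1], reaction damages the leading term as well.

**Theorem 6** (Cross-Fitting and Leave-One-Out). *Let $k$ be odd and $n=2kd$. There are a matrix $X$ with $\zeta=1$ and a reactive population with $t=0$ and $\|\mu\|_\infty\le1$ such that the following holds under fair coins. The unadjusted Horvitz–Thompson estimator has mean squared error $1/(2n)$. Algorithm 1 of [8] and leave-one-out ridge adjustment, with any ridge parameter $0<\lambda\le k$, both have squared bias at least $d/(96n)$.*

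This does not contradict [8] or [1], which assume fixed outcomes. The mechanism resembles the feedback bias of least squares with many controls [19, 20].

### 1.3 Roadmap

Section 2 explains the ideas and Section 3 collects standard facts. Section 4 proves the lower bounds and Corollary 5. Section 5 proves Theorem 6. The appendices construct and analyze the matching estimators.

## 2 Technical Overview

### 2.1 Lower Bounds

Since $n\tau=z^\top u-z^\top\mu$, estimating the ATE amounts to estimating the imbalance $z^\top\mu$. Learning the linear part of $\mu$ remains easy on a reactive population. Under fair coins the variables $z_it_i$ are uncorrelated, so the least squares fit of $u$ is within expected squared distance $\mathbb E\mathcal L_0(\mu)+d$ of $\mu$. The difficulty is that a small error can be aligned with $z$.

For intuition, take $x_i=1$ and let the outcomes drift:
$$\mu_i=b+\theta\sum_{j<i}z_j/j.$$
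Change $\theta$ by $\eta$, and change $b$ so that the final level stays the same. The vector $\mu$ moves by squared distance about $\eta^2\log n$, while $z^\top\mu$ moves by about $\eta\log n$. For $\eta^2\approx1/\log n$, the change is hard to detect and costs $O(1)$ in fit. Yet it moves $n\tau$ by about $\sqrt{\log n}$.

To make this rigorous, we apply the van Trees argument [9] in a direction that depends on the transcript. For general covariates, $1/j$ becomes $A_j^{-1}x_j$. A further term exploits any predictability of the design, and it exactly replaces what is lost when the assignments are less random. The constant $\pi^2$ is the least Fisher information of a density supported on $[-1,1]$ [4, 12].

### 2.2 Upper Bounds

We use the tangent score associated with that least informative density. We linearize it around a pilot ridge fit, so each regression remains a linear computation.

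For reactive populations, we feed the linearized score to the online Newton method [11]. For fixed populations, we cross-fit over many folds. Errors from different folds can be positively correlated, which would spoil the constant. We remove this correlation by projecting the assignments off the covariates within each fold.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|V\|_{L^2}:=(\mathbb E\|V\|^2)^{1/2}$, and $\xi_i:=z_it_i$. A subscript $F\subseteq[n]$ selects rows. For a given population, a sequence is *predictable* if its $i$th term is a function of $z_1,\dots,z_{i-1}$.

Our estimators are adjusted Horvitz–Thompson estimators:
$$\hat\tau=\frac1n\sum_iz_i(u_i-\hat\mu_i),\qquad\text{so that}\qquad n(\hat\tau-\tau)=z^\top(\mu-\hat\mu).\tag{1}$$
Under fair coins, if $\hat\mu$ is predictable, then $\hat\tau$ is unbiased and $n^2\mathbb E(\hat\tau-\tau)^2=\mathbb E\|\mu-\hat\mu\|^2$.

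Let $V=\sum_jc_jz_j\eta_j$, with fair coins, deterministic $c$ and predictable $|\eta_j|\le1$. Adding one term at a time gives
$$\mathbb EV^2\le\|c\|^2,\qquad \mathbb EV^4\le3\|c\|^4.\tag{2}$$

The rank-one update formulas give
$$1-h_i=\frac{\det A_{i-1}}{\det A_i},\qquad \frac{h_i}{1-h_i}=x_i^\top A_{i-1}^{-1}x_i\le\frac{\zeta^2}\lambda.\tag{3}$$
Since $h\le-\log(1-h)\le h/(1-h)$, it follows that $R_\lambda\le\Gamma_\lambda\le(1+\zeta^2/\lambda)R_\lambda$.

**Lemma 7** (Online ridge identity, cf. [23]). *Let $L_{ij}=x_i^\top A_{i-1}^{-1}x_j$ for $j<i$, and $L_{ij}=0$ otherwise. Then $\sum_jL_{ij}^2\le h_i/(1-h_i)$, and for all $v$,*
$$\mathcal L_\lambda(v)=\sum_i(1-h_i)\big(v_i-(Lv)_i\big)^2 .$$

*Proof.* The first claim follows from $\sum_{j<i}x_jx_j^\top\preceq A_{i-1}$ and (3). The ridge objective on the first $i-1$ units equals its minimum plus $(b-\hat b)^\top A_{i-1}(b-\hat b)$, where the minimizer $\hat b$ has $x_i^\top\hat b=(Lv)_i$. Adding unit $i$ therefore raises the minimum by $(v_i-(Lv)_i)^2/(1+x_i^\top A_{i-1}^{-1}x_i)$. Now use (3) and sum. ∎

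**Theorem 8** (Marcus, Spielman and Srivastava [18, Corollary 1.5]). *Suppose $\sum_iv_iv_i^\top=I$ and $\|v_i\|^2\le\nu$ for all $i$. For every positive integer $m$, the indices can be partitioned into $m$ sets $F$, each satisfying $\sum_{i\in F}v_iv_i^\top\preceq(m^{-1/2}+\nu^{1/2})^2I$.*

The same holds when $\sum_iv_iv_i^\top\preceq I$, by padding with short vectors.

## 4 Lower Bounds

### 4.1 An Information Inequality

Let $f(s)=\cos^2(\pi s/2)$ on $(-1,1)$, and $f=0$ elsewhere. This is an even probability density with a Lipschitz derivative. On $(-1,1)$ put
$$\kappa(s):=-(\log f)''(s)=\frac{\pi^2}2\sec^2\frac{\pi s}2 .$$
Then $\kappa f=\pi^2/2$ on that interval, so $\int\kappa f=\pi^2$.

**Lemma 9.** *Draw $\vartheta\sim N(0,\Lambda^{-1})$ and, independently, i.i.d. effects $t_i\sim f$. Let $\mu_i=\phi_i^\top\vartheta$, where $\phi_i$ is a bounded function of $(z_j,u_j)_{j<i}$. Let $v$ be a bounded vector-valued function of the whole transcript, and put $D_i:=\phi_i^\top v$. For every design and estimator,*
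$$n^2\,\mathbb E(\hat\tau-\tau)^2\cdot\mathbb E\Big[v^\top\Lambda v+\sum_i\kappa(t_i)D_i^2\Big]\ge\big(\mathbb E\,z^\top D\big)^2,$$
*whenever both factors on the left are finite.*

*Proof.* Condition on the transcript and on the estimator's randomness, and write $\mathbb E'$ for the conditional expectation. This fixes $\hat\tau$, $v$, $D$ and every $\phi_i$. The design contributes the factor $\prod_i(1+z_i\rho_i)/2$ to the likelihood, which does not involve $\vartheta$. Since $f$ is even, the posterior density is
$$p(\vartheta)\propto e^{-\vartheta^\top\Lambda\vartheta/2}\prod_if(u_i-\phi_i^\top\vartheta).$$
It has a Lipschitz gradient, and it and its first two derivatives have Gaussian decay. It is positive exactly on an open convex set. On that set put $S:=-\partial_v\log p$.

The error $n(\hat\tau-\tau)=n\hat\tau-z^\top u+z^\top\mu$ is affine in $\vartheta$, with derivative $z^\top D$ in direction $v$. Integration by parts gives
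$$\mathbb E'\big[n(\hat\tau-\tau)S\big]=z^\top D.$$
Next, $\int\partial_v^2p=0$, and $\partial_v^2p=p\,(S^2-\partial_vS)$ where $p>0$. The function $p\,\partial_vS$ is integrable because $\kappa f$ is bounded. Using $\kappa(u_i-\mu_i)=\kappa(t_i)$, we get
$$\mathbb E'S^2=\mathbb E'\partial_vS=\mathbb E'\Big[v^\top\Lambda v+\sum_i\kappa(t_i)D_i^2\Big].$$
Take full expectations of both identities and apply Cauchy–Schwarz. ∎

Once $(\vartheta,t)$ is fixed, each $u_j$ is a function of $z_1,\dots,z_j$. Each draw in Lemma 9 is therefore a reactive population with $\|t\|_\infty\le1$, and it is a fixed population if the $\phi_i$ are constant. So the inequality in Definition 1 can be averaged over the draw.

### 4.2 Fixed Populations

*Proof of Theorem 2(a).* Let $\gamma>0$ and $G=\gamma I+X^\top X$. Apply Lemma 9 with
$$\phi_i=x_i,\qquad\Lambda=\pi^2\gamma I,\qquad v=G^{-1}X^\top z.$$
Under fair coins, $z$ is independent of $t$. Put $d_\gamma:=\operatorname{tr}(XG^{-1}X^\top)\ge d(1-\gamma/\sigma)$. Then $\mathbb Ez^\top D=d_\gamma$, and the second factor in the lemma is $\pi^2\,\mathbb E\,v^\top Gv=\pi^2d_\gamma$. Hence $n^2\mathbb E(\hat\tau-\tau)^2\ge d_\gamma/\pi^2$.

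On the other hand, $\mathbb E\mathcal L_\lambda(\mu)\le\lambda\mathbb E\|\vartheta\|^2=\lambda d/(\pi^2\gamma)$. The guarantee therefore implies $\pi^2\Delta\ge d(1-\gamma/\sigma-a\lambda/\gamma)$. Take $\gamma=\sqrt{a\lambda\sigma}$. ∎

### 4.3 Reactive Populations

*Proof of Theorem 3.* In this proof, $A_i$ and $h_i$ use the ridge parameter $\gamma$, and $R:=R_\gamma$. We may assume $R>a$, since otherwise there is nothing to prove.

**The population.** Define
$$\tilde z_j:=z_j-\rho_j,\qquad\beta_i:=\sum_{j\le i}\tilde z_jA_j^{-1}x_j,\qquad w_i:=x_i^\top\beta_{i-1}-h_i\rho_i .$$
Then $w_i$ is a bounded function of $(z_j,u_j)_{j<i}$. For $\eta>0$, apply Lemma 9 with
$$\vartheta=(b,\theta),\qquad\phi_i=(x_i,w_i),\qquad\Lambda=\pi^2\operatorname{diag}(\gamma I,\,R/\eta),\qquad v=(\beta_n,-1).$$
Thus $\mu=Xb+\theta w$, and
$$D_i=x_i^\top\beta_n-w_i=h_iz_i+\sum_{j>i}\tilde z_j\,x_i^\top A_j^{-1}x_j .$$

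**The estimation error.** Condition on $(\vartheta,t)$. The $\tilde z_j$ are then martingale differences with second moments at most one. It follows that $\mathbb E[z_iD_i\mid\vartheta,t]=h_i$ and $\mathbb E[\beta_n\mid\vartheta,t]=0$. It also follows that
$$\mathbb E[D_i^2\mid\vartheta,t]\le q_i:=\sum_{j\ge i}(x_i^\top A_j^{-1}x_j)^2,\qquad\mathbb E[\|\beta_n\|^2\mid\vartheta,t]\le q_0:=\sum_j\|A_j^{-1}x_j\|^2.$$
These bounds are deterministic. Exchanging the order of summation,
$$\gamma q_0+\sum_{i=1}^nq_i=\sum_jx_j^\top A_j^{-1}\Big(\gamma I+\sum_{i\le j}x_ix_i^\top\Big)A_j^{-1}x_j=R.\tag{4}$$
So $\mathbb Ez^\top D=R$. Since $\mathbb E\kappa(t_i)=\pi^2$, the second factor in Lemma 9 is at most $\pi^2R(1+1/\eta)$. Therefore
$$n^2\,\mathbb E(\hat\tau-\tau)^2\ge\frac R{\pi^2}\cdot\frac\eta{1+\eta}.\tag{5}$$

**The fit.** The coefficient vector $b+\theta\beta_n$ satisfies $X(b+\theta\beta_n)-\mu=\theta D$. Use $\mathbb E[\beta_n\mid\vartheta,t]=0$, then $\lambda\le\gamma$ and (4):
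$$\mathbb E\mathcal L_\lambda(\mu)\le\mathbb E\big[\theta^2(\|D\|^2+\lambda\|\beta_n\|^2)\big]+\lambda\mathbb E\|b\|^2\le\frac\eta{\pi^2}+\frac{\lambda d}{\pi^2\gamma}.\tag{6}$$

The guarantee, (5) and (6) together give
$$\pi^2\Delta+\frac{a\lambda d}\gamma\ge\frac{R\eta}{1+\eta}-a\eta.$$
At $\eta=\sqrt{R/a}-1$, the right side equals $(\sqrt R-\sqrt a)^2$. ∎

Under fair coins, this population has only additive, linear carry-over, and its effects $t_i$ do not react at all.

*Proof of Corollary 5.* For fixed populations and fair coins, use Theorem 2 and note that $a\lambda/\sigma\to0$ for $\sigma=c\zeta^2n/d$.

For the reactive lower bound, take $\gamma=a\lambda\log(n/d)$ in Theorem 3. Then $a\lambda d/\gamma=o(d)$ and $\zeta^2/\gamma\to0$, so
$$R_\gamma\ge(1-o(1))\,d\log\Big(1+\frac{c\zeta^2n}{d\gamma}\Big)=(1-o(1))\,d\log(n/d).$$
For the upper bound, use Theorem 4(b). Concavity of the logarithm and $\operatorname{tr}(X^\top X)\le n\zeta^2$ give $\Gamma_\lambda\le d\log(1+n/d)$. ∎

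## 5 A Population on Which Adjustment Hurts

*Proof of Theorem 6.* Split the units into $d$ consecutive sites of $2k$ units each, and let the columns of $X$ be the site indicators. Set $t=0$, so that $u=\mu$ and $\tau=0$. Within a site, let $S$ be the sum of the first $k$ assignments. Set $\mu_i=0$ on the first $k$ units and $\mu_i=\operatorname{sign}S$ on the last $k$. Then $\|\mu\|^2=n/2$, and (1) with $\hat\mu=0$ gives the unadjusted error $1/(2n)$.

Both adjusted estimators have the form (1) with $\hat\mu=Wu$. The matrix $W$ is independent of $z$, and it vanishes on the diagonal and between sites. For distinct $i,j$ in one site, $\mathbb EW_{ij}$ has a common value $\bar w$. Let $\lambda'\le\lambda$ be the ridge parameter after the estimator's row scaling is absorbed.

For leave-one-out adjustment, $\bar w=1/(2k-1+\lambda')$. For cross-fitting, $j$ lies in the fold opposite to $i$ with probability $1/2$, so Jensen's inequality gives
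$$\bar w=\frac12\,\mathbb E\,\frac1{1+\operatorname{Bin}(2k-2,1/2)+\lambda'}\ge\frac1{2(k+\lambda')}.$$
In both cases $\bar w\ge1/(4k)$.

Now $\mathbb E[z_i\mu_j]$ vanishes unless $i$ is in the first half of a site and $j$ is in its second half. For each such $j$, the sum over $i$ equals $\mathbb E|S|$. By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{k/3}$. Hence
$$n\,|\mathbb E\hat\tau|=dk\,\bar w\,\mathbb E|S|\ge\frac d4\sqrt{k/3}.$$
Squaring and using $n=2kd$ gives $(\mathbb E\hat\tau)^2\ge d/(96n)$. ∎

## 6 Conclusion

For well-conditioned covariates, we determined the additive error of ATE estimation relative to the best ridge fit. The guarantee of [8] has the optimal additive order for fixed populations under fair coins. It cannot be extended to reactive populations by any design or estimator.

The estimators that approach $1/\pi^2$ serve to show that the lower bounds are exact. They use a known bound on the effects and a large multiplicative constant, and the fixed-population estimator uses a partition that we only show to exist. We have not determined the best additive constant for a prescribed multiplicative constant, such as $a=8$.

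## A The Linearized Score

Assignments are fair coins throughout the appendices, and $\ell^2:=\mathbb E\mathcal L_\lambda(\mu)$. For a given population the probability space is finite, so all moments are finite.

To prove Theorems 2(b) and 4(b), we may assume $\lambda\ge\zeta^2/\nu$ for a small constant $\nu=\nu(\epsilon)\le1$. Indeed, given $\lambda\ge\zeta^2$, we can run the estimator with parameter $\lambda/\nu$ and use $\mathcal L_{\lambda/\nu}\le\mathcal L_\lambda/\nu$ and $\Gamma_{\lambda/\nu}\le\Gamma_\lambda$.

Fix $\omega\in[3,\pi)$, and let $\psi(s):=\omega\tan(\omega s/2)$ on $[-1,1]$. This function is odd and satisfies
$$2\psi'-\psi^2=\omega^2.\tag{7}$$
Let $K\ge1$ bound $|\psi|$, $\psi'$ and $|\psi''|$. Below, $C$ denotes constants that depend only on $\omega$.

Both estimators start from a pilot fit $p=Hu$, for a deterministic matrix $H$. Let $s_i$ be $u_i-p_i$ clipped to $[-1,1]$, and put
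$$\alpha:=(I-H)\mu,\qquad N:=H\xi,\qquad\delta_i:=|s_i-\xi_i|,\qquad\chi_i:=\psi(s_i)+\psi'(s_i)(\xi_i-s_i)-\psi(\xi_i).$$
We have $u-p=\xi+\alpha-N$ and $|\xi_i|\le1$. Clipping and Taylor's theorem therefore give
$$\delta_i\le\min\{2,|\alpha_i|+|N_i|\},\qquad\delta_i^2\le4|\alpha_i|+2N_i^2,\qquad|\chi_i|\le K\delta_i^2.\tag{8}$$

Finally, $b$ denotes the minimizer in $\mathcal L_\lambda(\mu)$, and $r:=\mu-Xb$. Thus $\mathbb E[\|r\|^2+\lambda\|b\|^2]=\ell^2$.

## B Upper Bound for Fixed Populations

Fix an integer $m\ge8$, assume $\nu\le1/m$, and let $G=\lambda I+X^\top X$. Apply Theorem 8 to the vectors $G^{-1/2}x_i$. This gives $m$ folds $F$ with $X_F^\top X_F\preceq(4/m)G$. For $T=[n]\setminus F$ and $G_T:=\lambda I+X_T^\top X_T$, it follows that
$$G_T\succeq(1-4/m)\,G\succeq X_F^\top X_F.\tag{9}$$
Let $P_F$ be the orthogonal projection onto the column span of $X_F$. Let $P$ be the block diagonal matrix with these blocks, so $\operatorname{tr}P\le md$.

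**Algorithm 1: Cross-fitting with the linearized score.** Set $q=Pz$ and $\gamma=\omega^2\lambda/2$. For each fold $F$, with complement $T$:

1. Compute $(s_j)_{j\in T}$ from $u_T$, using the pilot matrix $H=X_TG_T^{-1}X_T^\top$.
2. Set $\hat M=\gamma I+\sum_{j\in T}\psi'(s_j)x_jx_j^\top$.
3. Set $\hat b_F=\hat M^{-1}\sum_{j\in T}x_j\big[\psi'(s_j)(u_j-s_j)+\psi(s_j)(1-z_jq_j)\big]$ and $\hat\mu_F=X_F\hat b_F$.

Return the estimate (1).

*Proof of Theorem 2(b).* The vector $\hat b_F$ depends only on $z_T$, so the estimator is unbiased. For each fold define
$$M:=\gamma I+\sum_{j\in T}\psi'(t_j)x_jx_j^\top,\qquad o_F:=M^{-1}\sum_{j\in T}x_j\psi(t_j)(z_j-q_j),\qquad g_F:=\hat b_F-b-o_F.$$
With $Y_F:=z_F^\top X_Fo_F$, equation (1) becomes
$$n(\hat\tau-\tau)=z^\top r-\sum_FY_F-\sum_Fz_F^\top X_Fg_F.\tag{10}$$
The first term has $L^2$ norm $\|r\|\le\ell$.

**The main term.** The vector $z-q$ has covariance $I-P\preceq I$. By (7), $\sum_{j\in T}\psi(t_j)^2x_jx_j^\top=2M-\omega^2G_T$. Hence
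$$\mathbb E\,o_Fo_F^\top\preceq M^{-1}(2M-\omega^2G_T)M^{-1}\preceq(\omega^2G_T)^{-1}.\tag{11}$$
The last step is the expansion of $(M^{-1}-J^{-1})J(M^{-1}-J^{-1})\succeq0$ with $J=\omega^2G_T$.

We can write $Y_F=\sum_{F'\ne F}z_F^\top U_{FF'}z_{F'}$, where the deterministic matrices satisfy $U_{FF'}=P_FU_{FF'}(I-P_{F'})$. For distinct folds $F$ and $F'$,
$$\mathbb E[Y_FY_{F'}]=\operatorname{tr}(U_{FF'}U_{F'F})=0,$$
because $(I-P_{F'})P_{F'}=0$. By (9) and (11),
$$\mathbb E\Big(\sum_FY_F\Big)^2=\sum_F\mathbb E\|X_Fo_F\|^2\le\frac{\operatorname{tr}(X^\top XG^{-1})}{\omega^2(1-4/m)}\le\frac d{\omega^2(1-4/m)}.$$

**The remainder.** Substitute $u_j=x_j^\top b+r_j+\xi_j$ in step 3, and use $\psi(\xi_j)=z_j\psi(t_j)$ and $\psi'(\xi_j)=\psi'(t_j)$. This gives $\hat Mg_F=X_T^\top\eta-\gamma b$, where
$$\eta_j=\psi'(s_j)r_j+\chi_j-\big(\psi(s_j)-\psi(\xi_j)\big)z_jq_j-\big(\psi'(s_j)-\psi'(\xi_j)\big)x_j^\top o_F.$$
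Consequently,
$$|\eta_j|\le K\big(|r_j|+\delta_j^2+\delta_j|q_j|+\delta_j|x_j^\top o_F|\big).$$

Here $\alpha$ is the ridge residual of $\mu_T$, so it is deterministic and $\|\alpha\|\le\ell$. Also $H_{jj}\le\nu$ and $\operatorname{tr}H\le d$. The variables $N_j$, $x_j^\top o_F$ and $q_j$ are linear forms in $z$. Their variances are at most $H_{jj}$, $H_{jj}$ and $P_{jj}$ respectively, the second by (11). By (2), (8) and Cauchy–Schwarz,
$$\mathbb E\|\eta\|^2\le C\sum_{j\in T}\big(r_j^2+\alpha_j^2+H_{jj}^2+H_{jj}P_{jj}\big)\le C(\ell^2+\nu md).$$

Since $\psi'\ge\omega^2/2\ge1$, we have $\hat M\succeq G_T$. By (9), $\hat M$ therefore dominates $X_F^\top X_F$ as well as $X_T^\top X_T$ and $\gamma I$. Thus
$$\|X_Fg_F\|\le\|\hat M^{-1/2}(X_T^\top\eta-\gamma b)\|\le\|\eta\|+\sqrt\gamma\,\|b\|.$$
As $g_F$ depends only on $z_T$, we have $\mathbb E(z_F^\top X_Fg_F)^2=\mathbb E\|X_Fg_F\|^2$. Minkowski's inequality in (10) now yields
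$$n\|\hat\tau-\tau\|_{L^2}\le\sqrt{\frac d{\omega^2(1-4/m)}}+Cm\big(\ell+\sqrt{\nu md}\big).$$
Choose $\omega$ close to $\pi$, then $m$ large, then $\nu$ small. The right side is then at most $\sqrt{(1+\epsilon/2)d}/\pi+Cm\ell$. Squaring and applying Young's inequality finishes the proof. ∎

## C Upper Bounds for Reactive Populations

The pilot matrix is now $H=L$ from Lemma 7, so $\alpha=(I-L)\mu$ is predictable. When $\zeta^2/\lambda\le\nu$, that lemma together with (2) and (3) gives
$$\mathbb E\|\alpha\|^2\le(1+\nu)\ell^2,\qquad\mathbb E\|N\|^2\le(1+\nu)R_\lambda,\qquad\sum_i\mathbb EN_i^4\le3\nu(1+\nu)R_\lambda.\tag{12}$$

*Proof of Theorem 4(a).* Use (1) with the predictable vector $\hat\mu=Lu$. Then $\mu-\hat\mu=\alpha-N$, so (12) gives $n^2\mathbb E(\hat\tau-\tau)^2\le(1+\nu)(\ell+\sqrt{R_\lambda})^2$. Apply Young's inequality. ∎

**Algorithm 2: Sequential adjustment with the linearized score.** Set $c_0=0$ and $B_0=K^2\lambda I$. For $i=1,\dots,n$:

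1. Set $\hat\mu_i=x_i^\top c_{i-1}$. Draw $z_i$ and observe $u_i$.
2. Let $s_i$ be $u_i-(Lu)_i$ clipped to $[-1,1]$.
3. Set $g_i=\psi(s_i)+\psi'(s_i)(u_i-\hat\mu_i-s_i)$.
4. Set $B_i=B_{i-1}+\psi(s_i)^2x_ix_i^\top$ and $c_i=c_{i-1}+g_iB_i^{-1}x_i$.

Return the estimate (1).

*Proof of Theorem 4(b).* The vector $\hat\mu$ is predictable, so the estimator is unbiased. Write
$$\Gamma:=\Gamma_\lambda,\qquad e:=Xb-\hat\mu,\qquad k_i:=x_i^\top B_i^{-1}x_i,\qquad\Phi_i:=(b-c_i)^\top B_i(b-c_i).$$
Note that $b$ may depend on all the assignments. We have $\mu-\hat\mu=e+r$ and
$$g_i=\psi(\xi_i)+\chi_i+\psi'(s_i)(e_i+r_i).$$
On every sample path, step 4 gives
$$\Phi_i=\Phi_{i-1}+\psi(s_i)^2e_i^2-2g_ie_i+g_i^2k_i.$$
Sum over $i$, and use $\Phi_n\ge0$ and (7):
$$\omega^2\|e\|^2\le K^2\lambda\|b\|^2+\sum_ig_i^2k_i+2\|e\|\big(\|\chi\|+K\|r\|\big)-2e^\top\psi(\xi).\tag{13}$$
The first term on the right has expectation at most $K^2\ell^2$. We bound the other three in turn.

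**The second term.** We have $\psi(s_i)^2k_i=1-\det B_{i-1}/\det B_i$. Hence
$$\sum_i\psi(s_i)^2k_i\le\log\frac{\det B_n}{\det B_0}\le\Gamma.$$
Also $k_i\le\nu/K^2$ and $|g_i-\psi(s_i)|\le K(\delta_i+|e_i|+|r_i|)$. By (8), (12) and Minkowski's inequality,
$$\Big(\mathbb E\sum_ig_i^2k_i\Big)^{1/2}\le\sqrt\Gamma+C\sqrt\nu\,\big(\ell+\sqrt\Gamma+\|e\|_{L^2}\big).$$

**The third term.** By (8) and (12), $\|\chi\|_{L^2}\le C(\ell+\sqrt{\nu\Gamma})$. So this term has expectation at most $C\|e\|_{L^2}(\ell+\sqrt{\nu\Gamma})$.

**The fourth term.** The vector $e+r$ is predictable and $\psi(\xi_i)=z_i\psi(t_i)$. Therefore $\mathbb E\,e^\top\psi(\xi)=-\mathbb E\,r^\top\psi(\xi)$.

With $Q=I-X(\lambda I+X^\top X)^{-1}X^\top$, we have $\mathcal L_\lambda(v)=v^\top Qv$ and $r=Q\mu$. Polarizing Lemma 7 gives
$$r^\top\psi(\xi)=\sum_i(1-h_i)\,\alpha_i\big(\psi(\xi_i)-(L\psi(\xi))_i\big).$$
Each $\alpha_i\psi(\xi_i)$ has mean zero. By Lemma 7 and (2),
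$$\sum_i(1-h_i)\,\mathbb E\alpha_i^2=\ell^2,\qquad\sum_i(1-h_i)\,\mathbb E(L\psi(\xi))_i^2\le K^2R_\lambda.$$
Cauchy–Schwarz then gives $|\mathbb E\,e^\top\psi(\xi)|\le K\ell\sqrt\Gamma$.

**Combining the bounds.** Take expectations in (13). Apply $2xy\le\sqrt\nu\,x^2+y^2/\sqrt\nu$ with $y=\ell$ to the cross terms that involve $\ell$. The result is
$$\omega^2\|e\|_{L^2}^2\le\Gamma+C\sqrt\nu\,\big(\Gamma+\|e\|_{L^2}^2\big)+C\ell^2/\sqrt\nu.$$
Choose $\omega$ close to $\pi$ and then $\nu$ small. This gives $\|e\|_{L^2}^2\le(1+\epsilon/2)\Gamma/\pi^2+C_\epsilon\ell^2$ for a constant $C_\epsilon$. Finally,
$$n^2\,\mathbb E(\hat\tau-\tau)^2=\|e+r\|_{L^2}^2\le(\|e\|_{L^2}+\ell)^2,$$
and Young's inequality finishes the proof. ∎
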